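\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{The worst-case error of generalized Nesterov's dynamics\\ on strongly convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $\ddot x+\gamma(t)\dot x+\nabla f(x)=0$ with a $\mu$-strongly convex objective and a nonincreasing damping. It includes the $(\alpha,r)$-damped systems $\gamma(t)=r/t^\alpha$ of Cheng, Liu and Shang, whose known convergence estimates begin after a waiting time when $0<\alpha<1$. We determine the worst-case relative error at every time. Up to an absolute constant factor it equals $\exp(-\int_0^tR_\mu(\gamma(s))\,ds)$, where $R_\mu$ is the explicit decay exponent for constant damping. For $\gamma(t)=r/t^\alpha$ we also prove that this factor tends to one in the ill-conditioned, long-time regime. As a consequence we find the asymptotically best $r$ for each $\alpha$, which answers a question of Cheng, Liu and Shang in the worst-case sense. The upper bound comes from a Lyapunov function defined as the maximum of two terms, and the lower bound from one-dimensional examples.

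\medskip\noindent
\textbf{Keywords:} convex optimization, accelerated gradient method, vanishing damping, worst-case analysis, Lyapunov analysis
\end{abstract}

\section{Introduction}
Our subject is the minimization problem
\begin{equation}
\min_{x\in\R^d}f(x),\qquad f\in\F_\mu,
\end{equation}
where $\F_\mu$ consists of the $\mu$-strongly convex $C^2$ functions with a Lipschitz gradient. The dimension $d\ge1$ is fixed, and the Lipschitz constant $L$ may depend on $f$. We write $x^*$ for the minimizer and $f^*=f(x^*)$.

Gradient descent needs $O(L/\mu)$ steps to halve the error. Nesterov's scheme for strongly convex functions \cite{Nes04} needs $O(\sqrt{L/\mu})$ steps, but its momentum depends on $\mu$. His scheme for convex functions \cite{Nes83} does not use $\mu$. Since the work of Su, Boyd and Cand\`es \cite{SBC16}, both schemes have been studied through the equation
\begin{equation}\label{ode}
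\ddot x+\gamma(t)\dot x+\nabla f(x)=0,\qquad x(0)=x_0,\quad \dot x(0)=0,
\end{equation}
with $\gamma=2\sqrt\mu$ and $\gamma=3/t$, respectively. If $\dot\xi=\gamma$, this is the \textit{Euler-Lagrange} equation of $e^{\xi(t)}[\frac12\|v\|^2-f(x)]$.

Cheng, Liu and Shang \cite{CLS25} connected the two cases by the $(\alpha,r)$-damped systems
\begin{equation}\label{ar}
\gamma(t)=\frac{r}{t^\alpha},\qquad
\xi(t)=\begin{cases}\frac{r}{1-\alpha}t^{1-\alpha},&0\le\alpha<1,\\ r\ln t,&\alpha=1,\end{cases}\qquad r>0.
\end{equation}
For $0<\alpha<1$ their main theorem gives $f(x(t))-f^*\le Ce^{-\xi(t)/2}$ after a waiting time, where $C$ is the value of a Lyapunov function at that time. They observed that a larger $r$ improves the exponent but lengthens the wait, and they asked for a quantitative description of the best $r$.

Tabei and Tanaka raised the exponent from $\frac12$ to $\frac23-\epsilon$ in \cite{TT25}. In \cite{TT26} they reached
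\begin{equation}\label{TT}
f(x(t))-f^*=O\big(e^{-\frac23\xi(t)}\big),
\end{equation}
again through a Lyapunov function that is shown to decrease after a waiting time. Bounds with exponents up to $\frac23$ go back to Attouch and Cabot \cite{AC17}, who treat general vanishing dampings. Sebbouh, Dossal and Rondepierre \cite{SDR19} obtain larger exponents under a local flatness condition on $f$.

More is known at the two ends of the family. For $\alpha=1$, the rate $t^{-2r/3}$ is due to \cite{SBC16}, and the optimality of this power was studied in \cite{ADR19}. Upper bounds of the form $(Cr/(\sqrt\mu\,t))^{2r/3}$ under quadratic growth are used to tune $r$ in \cite{ADR24,ADLR24}. For a constant damping $\gamma$, the best decay exponent is
\begin{equation}\label{R}
R_\mu(\gamma)=\begin{cases}\frac23\gamma,&0\le\gamma\le\gamma_c,\\[2pt] \gamma-\sqrt{\gamma^2-4\mu},&\gamma\ge\gamma_c,\end{cases}
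\qquad \gamma_c=3\sqrt{\mu/2}.
\end{equation}
This is due to Aujol, Dossal and Rondepierre \cite{ADR22}; see also \cite{DSZ23,PT26}.

An estimate such as \eqref{TT} does not tell how long it takes to reach a given accuracy. We shall see that its constant must be exponentially large in a power of $1/\mu$. We therefore study the \textit{worst-case relative error}
\begin{equation}
W(t)=\sup\Big\{\frac{f(x(t))-f^*}{f(x_0)-f^*}\ :\ f\in\F_\mu,\ x_0\ne x^*\Big\}
\end{equation}
as a function of $t$, $\mu$ and $\gamma$ together. By a \textit{damping} we mean a locally Lipschitz, nonincreasing function $\gamma:(0,\infty)\to[0,\infty)$, which may be unbounded near $0$. A start at $t_0>0$ is covered by the damping $\gamma(t_0+\cdot)$. Put
\begin{equation}
m(t)=R_\mu(\gamma(t)),\qquad \Phi(t)=\int_0^tm(s)\,ds,\qquad \E(t)=\tfrac12\|\dot x(t)\|^2+f(x(t))-f^*,
\end{equation}
and write $p_\pm=\max\{\pm p,0\}$. Our first result removes the waiting time.

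\begin{theorem}\label{thm:lyap}
Let $\gamma$ be a damping and $f\in\F_\mu$. Set $n=m/\sqrt\mu$ and $K(t)=\int_0^t[\dot n_++(1+n)^2\dot n_-]\,ds$. Then
\[
\mathcal L(t)=e^{\Phi(t)-K(t)}\max\Big\{f(x)-f^*+\frac12\|\dot x+m(x-x^*)\|^2-\frac{m^2}{4}\|x-x^*\|^2,\ \frac\mu4\|x-x^*\|^2\Big\}
\]
is nonincreasing on $[0,\infty)$ along the solution of \eqref{ode}. Moreover,
\begin{equation}\label{upper}
\E(t)\le e^{6}\,e^{-(\Phi(t)-\Phi(s))}\,\E(s),\qquad 0\le s\le t.
\end{equation}
\end{theorem}

The main theorem says that this bound is sharp for every damping and at every time.

\begin{theorem}\label{thm:main}
For every damping $\gamma$ and all $\mu>0$, $d\ge1$, $t\ge0$,
\begin{equation}\label{twosided}
e^{-9}\,e^{-\Phi(t)}\le W(t)\le e^{6}\,e^{-\Phi(t)}.
\end{equation}
\end{theorem}

For the systems \eqref{ar} we can also identify the leading constant. Write $A\asymp B$ for $e^{-9}\le A/B\le e^6$, and let
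\begin{equation}\label{calpha}
T=\Big(\frac{2r^2}{9\mu}\Big)^{\frac1{2\alpha}}\quad(0<\alpha\le1),\qquad
c_\alpha=\frac1{1-\alpha}-\int_0^1\frac{4\sigma^\alpha\,d\sigma}{3+\sqrt{9-8\sigma^{2\alpha}}}\quad(0<\alpha<1).
\end{equation}
The integral is less than $1$, so $c_\alpha>\alpha/(1-\alpha)$.

\begin{theorem}\label{thm:ar}
Let $\gamma(t)=r/t^\alpha$.

\noindent(i) If $\alpha=0$, then $W(t)\asymp e^{-R_\mu(r)t}$ for all $t\ge0$.

\noindent(ii) If $0<\alpha<1$ and $t\ge T$, then
\[
W(t)\asymp\exp\Big(c_\alpha\sqrt{2\mu}\,T-\frac{2r}{3(1-\alpha)}t^{1-\alpha}\Big).
\]
(iii) If $\alpha=1$ and $t\ge T$, then
\[
W(t)\asymp\Big(\frac{\sqrt3\,r}{2e\sqrt\mu\,t}\Big)^{2r/3}.
\]
(iv) Fix $\alpha\in(0,1]$, and let $r,\mu,t$ vary so that $\sqrt\mu\,T\to\infty$ and $t/T\to\infty$. Then the ratio of the two sides in (ii) or (iii) tends to $1$.
\end{theorem}

For fixed $r$ and $\alpha<1$, the condition $\sqrt\mu\,T\to\infty$ just means $\mu\to0$. Because the constants in \eqref{twosided} are absolute, we can also optimize over $r$.

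\begin{corollary}\label{cor}
For $0<\alpha\le1$ and a horizon $t>0$, define
\[
\theta_\alpha=\Big(\frac{\alpha}{(1-\alpha)c_\alpha}\Big)^{\frac\alpha{1-\alpha}}\quad(\alpha<1),\qquad
\theta_1=\Big(\frac23\Big)^{3/2},\qquad
r_{\rm opt}=3\theta_\alpha\sqrt{\mu/2}\;t^\alpha .
\]
Both $\inf_{r>0}W(t)$ and the value of $W(t)$ at $r=r_{\rm opt}$ are $\asymp\exp(-\theta_\alpha\sqrt{2\mu}\,t)$. For fixed $\alpha$, any choice of $r$ that does at least as well as $r_{\rm opt}$ satisfies $r/r_{\rm opt}\to1$ as $\sqrt\mu\,t\to\infty$. The number $\theta_\alpha$ is less than $1$ and strictly decreasing in $\alpha$.
\end{corollary}

The supremum in $W(t)$ allows $f$ to depend on $t$. For a single $f\in\F_\mu$, continuity of the Hessian eventually produces a faster decay, with twice the exponent of \cite{CLS25}. The following complement is proved by a short perturbation argument.

\begin{theorem}\label{thm:fixed}
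Let $\gamma(t)=r/t^\alpha$ with $0<\alpha\le1$, and fix $f\in\F_\mu$ and $x_0\ne x^*$. Then $\E(t)=e^{-(1+o(1))\xi(t)}$ as $t\to\infty$, and the mean of $f(x)-f^*$ over $[t,t+2/\sqrt\mu]$ is at least $(\frac14-o(1))\E(t)$. Let
\[
\omega(\delta)=\sup_{\|x-x^*\|\le\delta}\|\nabla^2f(x)-\nabla^2f(x^*)\|.
\]
If $\int_0^1\omega(\delta)\,d\delta/\delta<\infty$, for instance if $f\in C^3$, then $e^{\xi(t)}\E(t)$ has a finite positive limit.
\end{theorem}

\begin{remark}
(i) The exponent $\frac23$ and the function $R_\mu$ are taken from the works cited above, and $T$ is the waiting time of \cite{TT26}. Our contribution is the two-sided estimate for time-dependent damping, its uniformity in all parameters, and the leading constant. If the state at time $T$ in the proof of \eqref{TT} is estimated by $\E(T)\le\E(0)$, the resulting prefactor contains $\exp(\sqrt{2\mu}\,T/(1-\alpha))$. Theorem \ref{thm:ar} lowers $1/(1-\alpha)$ to $c_\alpha$ and shows that nothing smaller is possible.

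(ii) The upper estimate $O(e^{-\beta\xi})$ for each $\beta<1$, contained in Theorem \ref{thm:fixed}, can also be deduced from \cite[Theorem 3.3]{SDR19}. Theorem \ref{thm:fixed} adds the lower estimate and the endpoint $\beta=1$.
\end{remark}

Section \ref{s2} collects basic facts about \eqref{ode}. Section \ref{s3} contains the Lyapunov analysis and the proofs of Theorems \ref{thm:lyap} and \ref{thm:fixed}. In Section \ref{s4} we build the worst-case functions and prove Theorems \ref{thm:main} and \ref{thm:ar} and Corollary \ref{cor}. Section \ref{s5} discusses what is left open.

\section{Non-autonomous Dissipative Systems}\label{s2}
\begin{lemma}
For a damping $\gamma$ and $f\in\F_\mu$, problem \eqref{ode} has exactly one solution in $C^1[0,\infty)\cap C^2(0,\infty)$. It satisfies
\begin{gather}
\dot x(t)=-\int_0^t\exp\Big(-\int_s^t\gamma\Big)\nabla f(x(s))\,ds,\label{volterra}\\
-2\gamma\E\le\dot\E=-\gamma\|\dot x\|^2\le0.\label{energy}
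\end{gather}
\end{lemma}
\begin{proof}
Apply variation of constants to $\dot x$ on $[\delta,t]$ and let $\delta\to0$. This gives \eqref{volterra}. Conversely, \eqref{volterra} and $x(0)=x_0$ imply \eqref{ode}. The kernel lies in $[0,1]$ and $\nabla f$ is Lipschitz, so Picard iteration gives a unique solution on every bounded interval. Differentiating $\E$ gives \eqref{energy}.
\end{proof}

Replacing $x(t)$, $f$ and $\gamma(t)$ by $x(t/\sqrt\mu)$, $f/\mu$ and $\gamma(t/\sqrt\mu)/\sqrt\mu$ makes $\mu=1$. It multiplies all times by $\sqrt\mu$ and preserves $W$, $\Phi$ and $K$ at corresponding times. Unless $\mu$ is displayed, we assume from now on that
\[
\mu=1,\qquad x^*=0,\qquad f^*=0,\qquad\gamma_c=3/\sqrt2 .
\]
Strong convexity then gives
\begin{equation}\label{hDelta}
h(x):=f(x)-\tfrac12\|x\|^2\ge0,\qquad \Delta(x):=\ip{\nabla f(x)}{x}-f(x)-\tfrac12\|x\|^2\ge0.
\end{equation}
For a general damping let $T=\inf\{t>0:\gamma(t)\le\gamma_c\}\in[0,\infty]$. This agrees with \eqref{calpha} for $\gamma=r/t^\alpha$. Define
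\[
a=\gamma-\frac32m,\qquad b=\frac m2\Big(1-\frac{\gamma m}2+\frac{m^2}4\Big).
\]

\begin{lemma}\label{lem:m}
The function $m$ extends to a locally absolutely continuous map $[0,\infty)\to[0,\sqrt2]$. Moreover:

\noindent(i) on $(0,T)$, $m$ is positive and nondecreasing, $\gamma=\frac m2+\frac2m$, $a=\frac{2-m^2}{m}$ and $b=0$;

\noindent(ii) on $(T,\infty)$, $m$ is nonincreasing, $a=0$ and $b=\frac m2\big(1-\frac{m^2}2\big)$;

\noindent(iii) if $0<T<\infty$, then $m(T)=\sqrt2$.
\end{lemma}
\begin{proof}
The function $R_1$ is Lipschitz. It increases from $0$ to $\sqrt2$ on $[0,\gamma_c]$ and decreases to $0$ on $[\gamma_c,\infty)$. Hence $m$ is locally Lipschitz on $(0,\infty)$ with the stated monotonicity, and it is bounded and monotone near $0$. The formulas follow from $m^2-2\gamma m+4=0$ on $(0,T)$ and from $\gamma=\frac32m$ on $(T,\infty)$.
\end{proof}

\section{Lyapunov Analysis}\label{s3}
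For a state $(x,v)$ and a number $m\in[0,\sqrt2]$, set $y=v+\frac m2x$, $z=v+mx$ and
\begin{align}
V_m&=f(x)+\frac12\|v\|^2+m\ip xv+\frac{m^2}4\|x\|^2
=h(x)+\frac12\|z\|^2+\frac12\Big(1-\frac{m^2}2\Big)\|x\|^2,\label{V}\\
U_m&=\max\{V_m,\tfrac14\|x\|^2\}.
\end{align}
The three terms on the right of \eqref{V} are nonnegative, and $U_0=V_0=\E$. Along a solution we take $v=\dot x$ and $m=m(t)$, and write simply $V$ and $U$. Thus $\mathcal L=e^{\Phi-K}U$.

Functions of the type $V_m$ appear in \cite{ADR22,DSZ23,TT26}. At $m=\sqrt2$ they do not control $\|x\|$. In \cite{TT26}, following \cite{ADR23}, the distance is recovered by a separate integration. The maximum in $U_m$ builds that step into the Lyapunov function, and this lets us cross the time $T$ at bounded cost.

\begin{lemma}\label{lem:id}
For almost every $t$,
\begin{equation}\label{id}
\dot V+mV=-a\|y\|^2-b\|x\|^2-m\Delta(x)+\dot m\ip xy .
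\end{equation}
\end{lemma}
\begin{proof}
We have $\partial_mV_m=\ip xy$. By \eqref{ode},
\[
\dot V=(m-\gamma)\|v\|^2+\Big(\frac{m^2}2-m\gamma\Big)\ip xv-m\ip{\nabla f(x)}x+\dot m\ip xy .
\]
Adding $mV$ gives
\[
\dot V+mV=-a\big(\|v\|^2+m\ip xv\big)+\Big(\frac{m^3}4-\frac m2\Big)\|x\|^2-m\Delta(x)+\dot m\ip xy .
\]
Now use $\|v\|^2+m\ip xv=\|y\|^2-\frac{m^2}4\|x\|^2$ and $\frac{am^2}4+\frac{m^3}4-\frac m2=-b$.
\end{proof}

\begin{lemma}\label{lem:alg}
For every state and every $m\in[0,\sqrt2]$:

\noindent(i) $-(1+m)^2U_m\le\ip xy\le V_m$;

\noindent(ii) if $V_m\le\frac14\|x\|^2$, then $\ip xy\le0$;

\noindent(iii) $U_m\le e^m\E$ and $\E\le\exp\big(\int_0^m(1+p)^2dp\big)\,U_m$.
\end{lemma}
\begin{proof}
Note that $\ip xy=\ip xz-\frac m2\|x\|^2$. Since $m\ge m^2/2$, formula \eqref{V} gives
\begin{align*}
\ip xy&\le\tfrac12\|z\|^2+\tfrac{1-m}2\|x\|^2\le V_m,\\
-\ip xy&\le\tfrac12\|z\|^2+\tfrac{1+m}2\|x\|^2\le V_m+\big(\tfrac m2+\tfrac{m^2}4\big)\|x\|^2\le(1+m)^2U_m .
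\end{align*}
This is (i). Under the hypothesis of (ii), formula \eqref{V} and $m^2\le2$ give
\[
\|z\|^2\le\tfrac{m^2-1}2\|x\|^2\le\tfrac{m^2}4\|x\|^2,
\]
so $\ip xz\le\frac m2\|x\|^2$, as required. Finally, at a fixed state $\partial_mU_m$ equals $\ip xy$ or $0$ for almost every $m$. By (i), $-(1+m)^2U_m\le\partial_mU_m\le U_m$. Integrating from $0$ to $m$ proves (iii).
\end{proof}

\begin{lemma}\label{lem:U}
For almost every $t$,
\begin{equation}\label{dU}
\dot U+mU\le\min\Big\{\dot m_++(1+m)^2\dot m_-,\ \frac{2\dot m^2}{a+b}\Big\}\,U,
\end{equation}
where the second entry is read as $+\infty$ if $a+b=0$.
\end{lemma}
\begin{proof}
Consider a time at which $U$ is differentiable and \eqref{id} holds. If $V\le\frac14\|x\|^2$, the nonnegative function $U-\frac14\|x\|^2$ vanishes at that time, and so does its derivative. Then $\dot U+mU=\frac12\ip xy\le0$ by Lemma \ref{lem:alg}(ii).

Otherwise $U=V$ near that time. The first bound follows from \eqref{id} and Lemma \ref{lem:alg}(i), because $a,b,\Delta\ge0$. For the second, note that $\|x\|^2\le4U$ and $\|y\|^2\le(\|z\|+\frac m2\|x\|)^2\le8U$. If $a>0$, then $b=0$ and
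\[
-a\|y\|^2+\dot m\ip xy\le\frac{\dot m^2}{4a}\|x\|^2\le\frac{\dot m^2}{a}U.
\]
If $b>0$, then $a=0$ and $-b\|x\|^2+\dot m\ip xy\le\frac{\dot m^2}{4b}\|y\|^2\le\frac{2\dot m^2}{b}U$.
\end{proof}

We shall use the constant
\[
K_0=\int_0^{\sqrt2}(1+p)^2dp=2+\frac{5\sqrt2}3<4.4 .
\]

\begin{proof}[Proof of Theorem \ref{thm:lyap}]
The function $\mathcal L=e^{\Phi-K}U$ is continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$. By \eqref{dU} it is nonincreasing. Let $\bar m=\max_{[s,t]}m$. Since $m$ first rises and then falls,
\[
K(t)-K(s)=\bar m-m(s)+\int_{m(t)}^{\bar m}(1+p)^2dp .
\]
Combining $\mathcal L(t)\le\mathcal L(s)$ with Lemma \ref{lem:alg}(iii) at the times $s$ and $t$, we obtain
\[
\E(t)\le\exp\Big(\bar m+\int_0^{\bar m}(1+p)^2dp\Big)e^{-(\Phi(t)-\Phi(s))}\E(s).
\]
The first exponent is at most $\sqrt2+K_0<6$.
\end{proof}

\begin{remark}
Estimate \eqref{upper} needs neither convexity of $f$ nor a unique minimizer. Suppose that $\nabla f$ is Lipschitz and that the minimizers form a nonempty convex set with projection $P$. With $q=x-Px$, assume the quasi-strong convexity condition of \cite{NNG19},
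\[
\ip{\nabla f(x)}q\ge f(x)-f^*+\tfrac\mu2\|q\|^2 .
\]
Then $(f(Px+sq)-f^*)/s$ is nonnegative and has derivative at least $\frac\mu2\|q\|^2$ for $0<s\le1$. Hence $f(x)-f^*\ge\frac\mu2\|q\|^2$. Along a solution, $\frac d{dt}\|q\|^2=2\ip qv$ and $\ip{\dot q}v\le\|v\|^2$ almost everywhere. If we put $q$ in place of $x$ in all norms and inner products, \eqref{id} holds with ``$\le$'', and the rest of the proof is unchanged. This covers, for example, rank-deficient least squares.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
By \eqref{energy}, $\E$ never vanishes. By \eqref{upper}, $\|x(t)\|\le Ce^{-\xi(t)/3}$ for large $t$. Taylor's formula gives
\begin{equation}\label{taylor}
|2f(x)-\ip{\nabla f(x)}x|=\Big|\int_0^1(1-2s)\ip{[\nabla^2f(sx)-\nabla^2f(0)]x}{x}\,ds\Big|\le\omega(\|x\|)\,\E .
\end{equation}
Let $J=\E+\frac\gamma2\ip xv$. Since $|\ip xv|\le\E$, we have $J/\E\to1$, and $J\ge\E/2$ once $\gamma\le1$. By \eqref{ode},
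\[
\dot J+\gamma J=\frac\gamma2\big(2f(x)-\ip{\nabla f(x)}x\big)+\frac{\dot\gamma}2\ip xv .
\]
Therefore, for large $t$,
\[
\Big|\frac d{dt}\ln(e^\xi J)\Big|\le\dot\xi\,\omega(Ce^{-\xi/3})+|\dot\gamma| .
\]
The integral of the right side up to time $t$ is $o(\xi(t))$, because $\omega(\delta)\to0$ as $\delta\to0$. If $\int_0^1\omega(\delta)\,d\delta/\delta<\infty$, the substitution $\delta=Ce^{-\xi/3}$ shows that the integral converges. This proves both statements about $\E$.

Finally, \eqref{ode} and \eqref{taylor} give $\frac d{ds}\ip xv=2\E-4f(x)+o(\E)$. On $[t,t+2]$ we have $\E=(1+o(1))\E(t)$ by \eqref{energy}, and $\ip xv$ changes by at most $2\E(t)$. Hence $4\int_t^{t+2}f(x)\,ds\ge(2-o(1))\E(t)$.
\end{proof}

\section{Worst-case Functions}\label{s4}
Before time $T$ a quadratic is already as slow as \eqref{upper} permits. After $T$ we use a quadratic with a corner at its minimizer. One-dimensional examples with a non-Lipschitz gradient are the known source of the exponent $\frac23$ \cite{ADR19,ADR22}. Here one slope of the corner is chosen so that a single trajectory is slow in both periods. The other slope is chosen so that the velocity vanishes at the prescribed final time.

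Let $\phi$ solve $\ddot\phi+\gamma\dot\phi+\phi=0$ with $\phi(0)=1$ and $\dot\phi(0)=0$. It suffices to work in dimension one, since we can add $\frac12\sum_{i\ge2}x_i^2$ to any example and start the other coordinates at $0$. The function $\frac12x^2$ shows that $W(t)\ge\phi(t)^2$.

\begin{lemma}\label{lem:quad}
At all finite times in $[0,T]$ we have $\phi>0$, and $u=-\dot\phi/\phi$ satisfies
\begin{equation}\label{quad}
0\le u\le\frac m2,\qquad \phi^2\ge\frac{e^{-\Phi}}{1-u^2}.
\end{equation}
Moreover, $w=\frac m2-u$ satisfies $\dot w\le\frac12\dot m-w/\sqrt2$ almost everywhere on $(0,T)$.
\end{lemma}
\begin{proof}
Work on the largest initial part of $[0,T]$ on which $\phi>0$. There $u\ge0$ by \eqref{volterra}, and Lemma \ref{lem:m}(i) gives the Riccati equation
\begin{equation}\label{ric}
\dot u=u^2-\gamma u+1=w\Big(\frac2m-u\Big).
\end{equation}
We have $w(0)\ge0$. Wherever $-1/\sqrt2<w<0$, we have $u<\sqrt2\le2/m$, hence $\dot u\le0$ and $\dot w\ge0$. So $w$ cannot become negative. From $2u/m\le1$ and \eqref{ric} we get $u\dot u\le w(1-u^2)$, and thus
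\[
\frac d{ds}\ln\big(e^\Phi\phi^2(1-u^2)\big)=2w-\frac{2u\dot u}{1-u^2}\ge0 .
\]
This proves \eqref{quad}, which in turn prevents $\phi$ from vanishing up to time $T$. The last claim follows from \eqref{ric} and $2/m-u\ge1/\sqrt2$.
\end{proof}

In the next three lemmas $T<\infty$ and a time $t>T$ is fixed. Put $\eps=\frac12\phi(T)\in(0,\frac12]$ and
\begin{equation}
f_k(x)=\tfrac12x^2+h_k(x),\qquad h_k(x)=\eps x_++kx_-,\qquad k\ge\eps .
\end{equation}
For these functions $\Delta(x)=0$ when $x\ne0$, and $h_k(x)\ge\eps|x|$.

\begin{lemma}\label{lem:corner}
There is a unique $x_k\in C^1[0,t]$ with $x_k(0)=1-\eps$ and $\dot x_k(0)=0$ that has only simple zeros and solves $\ddot x+\gamma\dot x+f_k'(x)=0$ away from them. It equals $\phi-\eps$ on $[0,T]$ and up to its first zero, and $|\dot x_k|\le1$. The map $k\mapsto x_k$ is continuous into $C^1[0,t]$, and
\begin{equation}\label{Wk}
W(t)\ge2f_k(x_k(t)).
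\end{equation}
\end{lemma}
\begin{proof}
The function $\phi-\eps$ solves the equation while it is positive, and it is at least $\eps$ on $[0,T]$. On each half-line the equation is linear with a constant force. So a solution continues uniquely through a simple zero. The energy $\E=\frac12\dot x^2+f_k(x)$ is continuous, obeys \eqref{energy} between zeros, and starts at $\frac12(1-\eps^2)$. Since $\gamma\le\gamma_c$ after $T$,
\begin{equation}\label{Ebounds}
0<\E(T)e^{-2\gamma_c(t-T)}\le\E\le\tfrac12\qquad\text{on }[T,t].
\end{equation}
Thus the speed at a zero is bounded below, while the acceleration is bounded. Consecutive zeros are therefore uniformly separated, and the construction reaches time $t$.

For $0<\delta<\eps$, let $f^\delta=\frac12x^2+h_k*\chi_\delta$, where $\chi_\delta$ is a smooth even probability density supported in $[-\delta,\delta]$. Then $f^\delta\in\F_1$, $f^\delta\ge0$, $f^\delta=f_k$ outside $[-\delta,\delta]$, and $f^\delta\to f_k$ uniformly as $\delta\to0$.

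Consider either the solutions $x_{k'}$ with $k'\to k$, or the solutions for $f^\delta$ with the same initial data and $\delta\to0$. They agree with $x_k$ on $[0,T]$. On $[T,t]$ their energies, computed with the potential $f_{k'}$ or $f^\delta$, satisfy \eqref{Ebounds}, and their accelerations are uniformly bounded. By the Arzel\`a--Ascoli theorem they are precompact in $C^1$. Any limit solves the equation for $f_k$ away from its zeros. It has positive energy, so its zeros are simple, and hence it is $x_k$.

This proves the continuity in $k$. Since $\min f^\delta\to0$, it also gives $W(t)\ge f_k(x_k(t))/f_k(1-\eps)$, which implies \eqref{Wk}.
\end{proof}

For $s\ge T$ write $\tau(s)=\Phi(s)-\Phi(T)$, and define
\begin{equation}\label{I}
I=\int_T^\infty m\min\Big\{1,\Big(1-\frac{m^2}2\Big)e^{K_0-\tau}\Big\}ds+\int_T^\infty|\dot m|\min\big\{1,2e^{(K_0-\tau)/2}\big\}\,ds .
\end{equation}
Since $d\tau=m\,ds$, the first integral is at most $K_0+1$. The second is at most $\sqrt2$. Hence $I<7$.

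\begin{lemma}\label{lem:slow}
Along $x_k$ we have $V(t)\ge\eps^2e^{-I-\tau(t)}$, for every $k\ge\eps$.
\end{lemma}
\begin{proof}
We first check that $\eps^2\le V(T)\le2\eps^2$. Note that $x_k(T)=\eps$. If $T=0$, then $V(T)=(\frac32+\frac{m(0)^2}4)\eps^2$. If $T>0$, then $m(T)=\sqrt2$ and $V(T)=\eps^2+\frac12z^2$, where $z=(\sqrt2-2u(T))\eps\in[0,\sqrt2\eps]$ by \eqref{quad}. The claim holds in both cases, and in particular $U(T)=V(T)$.

Lemmas \ref{lem:id}--\ref{lem:U} apply to $x_k$ on $[T,t]$. Indeed, $V$ is absolutely continuous there, and the equation and \eqref{hDelta} hold except at finitely many times. Since $m$ is nonincreasing, \eqref{dU} gives $V\le U\le2\eps^2e^{K_0-\tau}$. By \eqref{V} we also have $\eps|x|\le V$ and $z^2\le2V$. So $V>0$, because the state never vanishes, and
\[
\frac{x^2}V\le\frac V{\eps^2}\le2e^{K_0-\tau}.
\]
Formula \eqref{V} gives $bx^2\le mV$, Lemma \ref{lem:alg}(i) gives $xy\le V$, and clearly $xy\le|x||z|$. Together these yield
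\[
\frac{bx^2}V\le m\min\Big\{1,\Big(1-\frac{m^2}2\Big)e^{K_0-\tau}\Big\},\qquad
\frac{xy}V\le\min\big\{1,2e^{(K_0-\tau)/2}\big\}.
\]
As $a=\Delta=0$ and $\dot m\le0$, identity \eqref{id} reads
\[
\frac d{ds}\ln V=-m-\frac{bx^2}V-|\dot m|\frac{xy}V .
\]
Integrating over $[T,t]$ completes the proof.
\end{proof}

It remains to turn this into a bound for the function value at time $t$. We use a shooting argument with the classical Pr\"ufer angle.

\begin{lemma}\label{lem:turn}
If $\phi-\eps$ vanishes somewhere in $(T,t)$, then $\dot x_k(t)=0$ for some $k\ge\eps$.
\end{lemma}
\begin{proof}
Write $(x_k,\dot x_k)=\varrho_k(\cos\vartheta_k,-\sin\vartheta_k)$, with $\varrho_k>0$, $\vartheta_k$ continuous and $\vartheta_k(0)=0$. By Lemma \ref{lem:corner}, $\vartheta_k(t)$ is continuous in $k$. At positive times
\[
\varrho_k^2\,\dot\vartheta_k=\dot x_k^2+\gamma x_k\dot x_k+x_k^2+h_k(x_k),
\]
so $\vartheta_k$ crosses multiples of $\pi/2$ only upwards. Let $N_k(s)$ be the number of zeros of $x_k$ in $(0,s)$. Whenever $x_k(s)\ne0$, it follows that
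\begin{equation}\label{angle}
\vartheta_k(s)=\pi N_k(s)-\arctan\frac{\dot x_k(s)}{x_k(s)}.
\end{equation}
Let $j$ be the integer with $(j-1)\pi<\vartheta_\eps(t)\le j\pi$. Choose $s<t$ close to $t$ so that $x_\eps(s)\ne0$, $N_\eps(s)\ge1$ and $\vartheta_\eps(s)>(j-1)\pi$.

Now let $k\to\infty$. While $x_k<0$ we have $\ddot x_k\ge k-\gamma_c$ and $|\dot x_k|\le1$. So a visit to the negative half-line lasts at most $2/(k-\gamma_c)$, and by \eqref{energy} it costs $O(1/k)$ in energy. The exit velocity is therefore minus the entry velocity, up to $o(1)$. While $x_k>0$ it solves an equation independent of $k$. Because $f_\eps$ is even, $|x_\eps|$ solves that same equation between its zeros, and it reverses its velocity at each zero.

The zeros of $x_\eps$ in $(0,s)$ are simple and finite in number. By induction over them, using continuous dependence on the initial time and state, each one gives rise to exactly two nearby zeros of $x_k$ for large $k$. Away from them, $x_k$ converges to $|x_\eps|$ in $C^1$. Thus $N_k(s)=2N_\eps(s)$ for large $k$, and $\dot x_k(s)/x_k(s)\to\dot x_\eps(s)/x_\eps(s)$. By \eqref{angle},
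\[
\vartheta_k(s)\to\vartheta_\eps(s)+\pi N_\eps(s)>j\pi .
\]
The angle cannot cross $j\pi$ downwards, so $\vartheta_k(t)>j\pi$ for large $k$. The intermediate value theorem gives a $k\ge\eps$ with $\vartheta_k(t)=j\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound is \eqref{upper} with $s=0$. For the lower bound we distinguish three cases.

\textit{Case 1: $t\le T$.} Lemma \ref{lem:quad} gives $W(t)\ge\phi(t)^2\ge e^{-\Phi(t)}$.

\textit{Case 2: $t>T$ and $\phi-\eps$ has no zero in $(T,t)$.} Then $\phi(t)\ge\eps$, and so
\begin{equation}\label{case2}
W(t)\ge\tfrac14\phi(T)^2\ge\tfrac14e^{\tau(t)}e^{-\Phi(t)}.
\end{equation}

\textit{Case 3: $t>T$ and $\phi-\eps$ has a zero in $(T,t)$.} Take $k$ from Lemma \ref{lem:turn}. At time $t$ the velocity vanishes, so $V=f_k+\frac{m^2}4x_k^2\le(1+\frac{m^2}2)f_k$. Lemma \ref{lem:slow} and \eqref{Wk} give
\begin{equation}\label{case3}
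e^{\Phi(t)}W(t)\ge\frac{e^{\Phi(T)}\phi(T)^2}{2+m(t)^2}\,e^{-I}\ge\frac{e^{-I}}{(2+m(t)^2)(1-u(T)^2)} .
\end{equation}
The right side is at least $\frac14e^{-7}>e^{-9}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ar}]
Part (i) is immediate from Theorem \ref{thm:main}. For the other parts, set
\[
\psi(p)=\frac{4p}{3+\sqrt{9-8p^2}}\quad(0\le p\le1),\qquad\psi(p)=\frac1p\quad(p\ge1).
\]
Then $R_\mu(\gamma)=\sqrt{2\mu}\,\psi(\gamma_c/\gamma)$ and $\gamma_c/\gamma(s)=(s/T)^\alpha$. Hence
\begin{equation}\label{Phi}
\Phi(t)=\sqrt{2\mu}\,T\int_0^{t/T}\psi(\sigma^\alpha)\,d\sigma .
\end{equation}
Note that $\sqrt{2\mu}\,T^\alpha=\frac23r$. For $\alpha<1$ and $t\ge T$ this gives $\Phi(t)=\frac23\xi(t)-c_\alpha\sqrt{2\mu}\,T$, which proves (ii). For $\alpha=1$, the substitution $q=\sqrt{9-8\sigma^2}$ yields
\[
\int_0^1\psi(\sigma)\,d\sigma=\frac12\int_1^3\frac{q\,dq}{3+q}=1-\frac32\ln\frac32 .
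\]
Thus $\Phi(t)=\frac{2r}3\big(1-\frac32\ln\frac32+\ln\frac tT\big)$ with $T=\sqrt2\,r/(3\sqrt\mu)$, which proves (iii).

For (iv) we must show that $e^{\Phi(t)}W(t)\to1$. Normalize $\mu=1$, so that $T\to\infty$. We have $m(s)=M(s/T)$ for the fixed function $M(\sigma)=\sqrt2\,\psi(\sigma^\alpha)$. It satisfies $M(0)=M(\infty)=0$ and $M'\in L^1(0,\infty)$. In particular $U(0)=\E(0)$ and $m(t)\to0$.

\textit{Upper bound.} By Lemma \ref{lem:m}, $a(s)+b(s)=D(s/T)$ for a fixed function $D$ that is positive on $(0,\infty)\setminus\{1\}$. Since $(1+m)^2\le6$, integrating \eqref{dU} gives
\[
\ln\frac{e^{\Phi(t)}U(t)}{\E(0)}\le\int_0^\infty\min\Big\{6|M'(\sigma)|,\ \frac{2M'(\sigma)^2}{T\,D(\sigma)}\Big\}\,d\sigma .
\]
The right side does not depend on $f$, $x_0$ or $t$, and it tends to $0$ by dominated convergence. Lemma \ref{lem:alg}(iii) and $m(t)\to0$ now give $e^{\Phi(t)}W(t)\le1+o(1)$.

\textit{Lower bound.} We have $\tau(s)=T\int_1^{s/T}M$, so $\tau(t)\to\infty$. Then \eqref{case2} would contradict the upper bound. Hence we are eventually in Case 3, and by \eqref{case3} it suffices to prove that $u(T)\to1/\sqrt2$ and $I\to0$.

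Since $w(0)=0$, Lemma \ref{lem:quad} and dominated convergence give
\[
0\le\frac1{\sqrt2}-u(T)=w(T)\le\frac12\int_0^1e^{-T(1-\sigma)/\sqrt2}M'(\sigma)\,d\sigma\to0 .
\]
In the first integral of \eqref{I}, use $\tau$ as the variable. For fixed $\tau$ we have $s/T\to1$, and hence $m\to\sqrt2$. The integrand therefore tends to $0$, and it is bounded by $e^{K_0-\tau}$. In the second integral, use $\sigma=s/T$. For fixed $\sigma>1$ we have $\tau\to\infty$, so the integrand tends to $0$, and it is bounded by $|M'(\sigma)|$. Thus $I\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Parametrize $r=\gamma_ct^\alpha\sigma^{-\alpha}$ by $\sigma=t/T\in(0,\infty)$. By \eqref{Phi},
\[
\Phi(t)=\sqrt{2\mu}\,t\,A_\alpha(\sigma),\qquad A_\alpha(\sigma)=\int_0^1\psi\big((\sigma p)^\alpha\big)\,dp<1 .
\]
The function $A_\alpha$ is strictly increasing on $(0,1]$. For $\sigma\ge1$,
\[
A_\alpha(\sigma)=\frac{\sigma^{-\alpha}}{1-\alpha}-\frac{c_\alpha}\sigma\quad(\alpha<1),\qquad
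A_1(\sigma)=\frac{1-\frac32\ln\frac32+\ln\sigma}{\sigma}.
\]
Differentiation shows that $A_\alpha$ increases strictly up to a point $\sigma_\alpha>1$ and decreases strictly afterwards. Here $\sigma_\alpha^{1-\alpha}=(1-\alpha)c_\alpha/\alpha$ for $\alpha<1$, and $\sigma_1=(3/2)^{3/2}$. The maximum value is $\sigma_\alpha^{-\alpha}=\theta_\alpha$, and it is attained at $r=r_{\rm opt}$. Theorem \ref{thm:main} gives the first assertion.

If $r$ does at least as well as $r_{\rm opt}$, then \eqref{twosided} gives $A_\alpha(\sigma)\ge\theta_\alpha-15/(\sqrt{2\mu}\,t)$. This forces $\sigma\to\sigma_\alpha$ as $\sqrt\mu\,t\to\infty$. Finally, decreasing $\alpha$ moves $(\sigma p)^\alpha$ towards $1$, and $\psi$ is strictly monotone on either side of its maximum at $1$. So $A_\alpha(\sigma)$ increases strictly for every $\sigma$, and so does $\theta_\alpha$.
\end{proof}

\section{Conclusions and Outlook}\label{s5}
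For a nonincreasing damping, the worst-case error of \eqref{ode} on $\mu$-strongly convex functions is obtained by integrating the exponent of the constant-damping problem. However quickly the damping decreases, this formula is correct up to an absolute factor. For the $(\alpha,r)$-damped systems, the factor tends to one in the regime of Theorem \ref{thm:ar}(iv).

The formula quantifies the trade-off between exponent and waiting time noticed in \cite{CLS25}. The best $r$ places the time $T$ at the fraction $\theta_\alpha^{1/\alpha}$ of the horizon. The resulting exponent is $\theta_\alpha$ times that of the best constant damping; for example, $\theta_{1/2}\approx0.686$ and $\theta_1\approx0.544$. This tuning uses $\mu$, but \eqref{Phi} gives the cost of any other choice of $r$.

Three questions are not addressed here. Our lower bound uses functions whose Lipschitz constant $L$ is not bounded in advance, so it does not determine the worst case at a prescribed ratio $L/\mu$. We have not identified the limit of $e^{\Phi(t)}W(t)$ when $t/T$ stays bounded. Finally, all our statements concern the differential equation, and it would be useful to have two-sided estimates of the same precision for fixed step-size integrators.

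\end{document}
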